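\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\curl}{curl}
\newcommand{\R}{\mathbb R}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bK}{\mathbf K}
\newcommand{\bn}{\mathbf n}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fL}{\mathfrak L}
\newcommand{\fl}{\mathfrak l}
\newcommand{\tG}{\widetilde\Gamma}

\begin{document}
\title[Exact tracking under dynamic slip]{Small-time global exact tracking of Navier--Stokes flows under dynamic slip in almost every randomly perturbed domain}
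\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Navier--Stokes equations in dimension two or three are considered under dynamic slip conditions with a bounded symmetric wall operator, such as a constant friction, hence without surface diffusion. The wall is an arbitrarily small random perturbation of a given wall of class $C^s$, $s\ge5$. With probability one, every state of finite energy can be steered exactly onto every trajectory of class $C^{s-2,1/2}$, in any time, by a force supported in any nonempty open set. In dimension three this means that one controlled weak solution does so. The linearized system is almost surely null controllable in any time, whereas in a disk it is not when the time is short and the force acts away from the wall. Approximate controllability is proven in every bounded connected $C^5$ domain.
\end{abstract}
\maketitle

\section{Introduction}
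Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected domain with boundary $\Gamma$ and outward normal $\bn$. We study the system
\begin{subequations}\label{nse}
\begin{align}
&\partial_ty=\nu\Delta y-(y\cdot\nabla)y-\nabla p+f+1_\omega u,\qquad \diver y=0,\\
&\beta\partial_t\varphi=-\fD\varphi-\nu\fL y+g,\qquad y|_\Gamma=\varphi,\qquad \varphi\cdot\bn=0.
\end{align}
\end{subequations}
The state is the pair $Y=(y,\varphi)$ of interior and wall velocities. The forces $f,g$ are given, and the control $u$ acts in an open set $\omega\subset\Omega$. Writing $[\cdot]_T$ for the tangential part, we allow the Navier, Neumann, and vorticity operators
\begin{equation}\label{three}
\fL y=[(\nabla y+\nabla y^\top)\bn]_T,\qquad \fL y=[(\nabla y)\bn]_T,\qquad \fL y=[(\nabla y-\nabla y^\top)\bn]_T.
\end{equation}
The wall operator $\fD$ is bounded. The basic example is the friction law $\fD=\alpha\mathbf 1$; see \cite{ABM}.

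\subsection{Exact tracking of a reference trajectory}
Let $\widehat Y=(\widehat y,\widehat y|_\Gamma)$ solve \eqref{nse} with $u=0$. Priyasad and Rodrigues \cite{PR} make $Y-\widehat Y$ decay exponentially, at a rate given by the wall parameters, with actuators spread over the whole domain. This raises the question of how much the inertia of the wall really limits what an interior force can do. We ask whether
\begin{equation}\label{goal}
Y(T)=\widehat Y(T)
\end{equation}
can be achieved for every initial state, every $T>0$, and every $\omega$. We prove that it can, for regular targets, in almost every domain of a random family of $C^s$ domains. For the linearized system the answer does depend on the domain: it is positive in almost all of these, and negative in a disk.

\subsection{On the literature}
Stabilization to time-dependent flows by interior forces goes back to \cite{BRS}. Under static boundary conditions, local exact controllability to trajectories is proven in \cite{FGIP,Gu}. Small-time global results are due to Coron, Marbach, and Sueur \cite{CMS} for Navier conditions, and were recently obtained for no-slip walls in \cite{HLZ,LLWZ}.

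For the heat equation with a dynamic boundary condition, null controllability is proven in \cite{MMS} in the presence of surface diffusion. Without it the boundary Carleman estimate does not close, and this case is listed as \cite[Open problem~4.1]{CM}. We know of no published exact controllability result for \eqref{nse}.

The difficulty is related to Steklov eigenfunctions. These decay exponentially away from analytic boundaries \cite{GT}, but need not decay rapidly in the presence of corners \cite{GW}. Their interior size is tied to a transfer to low frequencies in \cite{BG}. Generic domains were used for the approximate controllability of the Stokes system in \cite{LZ}.

\subsection{Contents}
Section~\ref{s:main} explains the obstruction and states the main result. Sections~\ref{s:set} and~\ref{s:sol} contain the functional setting and the basic properties of solutions. Section~\ref{s:app} proves approximate controllability, and Section~\ref{s:obs} the observability inequality. They are combined in Section~\ref{s:ex}. Section~\ref{s:sat} discusses the assumptions.

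\section{Exact controllability under dynamic boundary conditions}\label{s:main}

\subsection{Background and motivation}
A wall velocity of high frequency $\mu$ relaxes at a rate of order $\nu\mu/\beta$, not $\mu^2$. The wall thus behaves like the half-heat equation, which is not null controllable from a proper arc of the circle \cite{Ko}. In a disk, such a mode is exponentially small in $\mu$ at interior points. Over a short time its decay cannot compensate for this; see Proposition~\ref{p:disk}.

\subsection{Novel contributions and technical approach}
The main observation is that an incompressible fluid slipping over a corrugated wall is pumped in the normal direction. A slip velocity $\varphi$ and a corrugation $\gamma$ produce the flux $\diver_\Gamma(\gamma\varphi)$, whose low frequencies are felt far from the wall. We show that a random corrugation reveals in this way all wall velocities in a narrow frequency band. The Dirichlet quotient of \cite{BT} shows that a solution of the nonautonomous adjoint system either lies in such a band at some time or quickly loses its high frequencies. Only an interior Carleman estimate is needed.

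For large data we borrow an idea from Huang, Liu, and Zhuo \cite{HLZ}: brackets of potential flows that are small at the wall transport the force out of the control region. Kelvin transforms also appear there. Their treatment of the wall rests on no-slip boundary layer expansions. We instead enlarge the control region in small steps, in the manner of saturation arguments \cite{AS,GHM}. The potential flows are then explicit, and they decay fast enough to be cut off before they meet the wall.

\subsection{Main result}
\subsubsection{The domains}
Fix an integer $s\ge5$ and a bounded connected $C^\infty$ domain with boundary $\Gamma_0$, outward normal $\bn_0$, and a tubular neighborhood of half-width $2r_0$. Fix $q_0\in C^s(\Gamma_0)$ with $|q_0|<r_0/2$, and an amplitude $\eta_0\in(0,r_0/2)$. Let $\Xi_j$ be a maximal $2^{-j}$-separated subset of $\Gamma_0$, and let $\phi\in C_c^\infty(B(0,\frac12);[0,1])$ equal $1$ on $B(0,\frac14)$. With independent variables $\mathsf r_{j,x}$, uniform on $[-1,1]$, put
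\begin{equation}\label{rand}
q=q_0+\sum_{j\ge1}q_j,\qquad q_j=\eta_0j^{-2}2^{-js}\sum_{x\in\Xi_j}\mathsf r_{j,x}\,\phi(2^j(\cdot-x)).
\end{equation}
Then $\|q_j\|_{C^s}\le C\eta_0j^{-2}$. Let $\Omega_q$ be the $C^s$ domain bounded by $\Gamma_q=\{x-q(x)\bn_0(x)\mid x\in\Gamma_0\}$.

\subsubsection{Controllability}
Let $L^2_T$ be the space of square integrable tangent fields on $\Gamma$, and
\[
H=\{y\in L^2(\Omega,\R^d)\mid\diver y=0,\ y\cdot\bn=0\},\qquad \bH=H\times L^2_T,\qquad |Y|^2=\|y\|^2+\beta\|\varphi\|^2 .
\]
Throughout, $\|\cdot\|$ is an $L^2$ norm.

\begin{assumption}\label{a:data}
The numbers $\nu,\beta,T$ are positive, $\fL$ is one of the operators \eqref{three}, $\fD$ is bounded and symmetric on $L^2_T$, and $\omega\subset\Omega$ is open and nonempty. Moreover, $f\in L^2((0,T)\times\Omega)$ and $g\in L^2(0,T;L^2_T)$.
\end{assumption}

\begin{assumption}\label{a:target}
The target solves \eqref{nse} with $u=0$, and $\widehat y\in C^{s-2,1/2}([0,T]\times\overline\Omega)$.
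\end{assumption}

\begin{theorem}\label{t:main}
With probability one, $\Omega=\Omega_q$ has the following properties, simultaneously for all data and targets satisfying Assumptions~\ref{a:data} and~\ref{a:target}.
\begin{enumerate}
\item[(i)] For every $Y_0\in\bH$ there are $u\in L^2((0,T)\times\omega)$ and a weak solution of \eqref{nse} with $Y(0)=Y_0$ that satisfies \eqref{goal}.
\item[(ii)] On each subinterval of $[0,T]$ of length $\tau$, the linearization of \eqref{nse} at $\widehat Y$ can be steered from any $E_0\in\bH$ to zero, with $\|u\|\le\exp(C\tau^{-1600s})|E_0|$. The constant $C$ does not depend on the subinterval or on $E_0$.
\end{enumerate}
\end{theorem}

Weak solutions are defined in Section~\ref{s:sol}; they are unique if $d=2$. Since $\Gamma_0$, $q_0$, and $\eta_0$ are arbitrary, the domains with these properties are dense among bounded connected $C^s$ domains.

\section{Mathematical setting}\label{s:set}
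In Sections~\ref{s:set}--\ref{s:app}, $\Omega$ is any bounded connected $C^5$ domain and Assumption~\ref{a:data} holds. We write $\Pi$ for the orthogonal projection onto $H$. We fix $\varrho\in C^5(\overline\Omega)$, positive in $\Omega$ and equal to the distance to $\Gamma$ near $\Gamma$.

For tangent fields, $[(\nabla y)^\top\bn]_T=-(\nabla_\Gamma\bn)y$. The operators \eqref{three} therefore differ by bounded symmetric terms. We include these in $\fD$ and take $\fL y=[\partial_\bn y]_T$.

\subsection{The extended Stokes operator}
Let $V=H\cap H^1(\Omega)$ and $\bV=\{(y,y|_\Gamma)\mid y\in V\}$. Choose $\kappa$ so large that
\[
\|Y\|_\bV^2:=\nu\|\nabla y\|^2+(\fD\varphi,\varphi)+\kappa|Y|^2\ge\nu\|\nabla y\|^2+|Y|^2 .
\]
Let $A$ be the self-adjoint operator on $\bH$ defined by this form, and $A_0=A-\kappa$.

We use the $H^2$ regularity of the Stokes problem. For an $L^2$ force, the velocity is in $H^2$ and the pressure in $H^1$, with the corresponding estimate, in two cases: Dirichlet data in $H^{3/2}(\Gamma)$ \cite{Te}, and Navier conditions with tangential stress in $H^{1/2}(\Gamma)$ \cite{AR,BdV}.

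\begin{lemma}\label{l:reg}
For $Z=(z,\varphi)\in D(A)$ we have $\|z\|_{H^{3/2}}+\|\varphi\|_{H^1}+\|\varrho\nabla\curl z\|\le C|AZ|$.
\end{lemma}
\begin{proof}
We have $\nu(\nabla z,\nabla w)+(z,w)=(F,w)+(G,w)_\Gamma$ for all $w\in V$, with $\|F\|+\|G\|\le C|AZ|$. The map $(F,G)\mapsto z$ sends $L^2\times H^{-1/2}$ to $H^1$ and $L^2\times H^{1/2}$ to $H^2$. Interpolating this map and its trace gives the first two bounds. The third is the Caccioppoli inequality for $-\nu\Delta\curl z=\curl(F-z)$.
\end{proof}

\subsection{An equation on the wall}
For tangent fields on $\Gamma$, let
\[
\fl(\varphi,\chi)=(\curl_\Gamma\varphi,\curl_\Gamma\chi)+4(\diver_\Gamma\varphi,\diver_\Gamma\chi),
\]
where the first term is absent if $d=2$.

\begin{lemma}\label{l:wall}
For $Z=(z,\varphi)\in D(A)$, $\mu\ge1$, and tangent $\chi\in H^1(\Gamma)$,
\[
|\fl(\varphi,\chi)-\mu^2(\varphi,\chi)|\le C\bigl(|(A-\tfrac{\nu\mu}\beta)Z|+\|Z\|_\bV+\mu\|z\|\bigr)\bigl(\|\chi\|_{H^1}+\mu\|\chi\|\bigr).
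\]
\end{lemma}
\begin{proof}
For tangent $\chi\in H^{3/2}$, let $\Delta w=\nabla p$, $\diver w=0$, $w|_\Gamma=\chi$, and $\int p=0$. Put $\Lambda\chi=[\partial_\bn w]_T$. The operator $\Lambda$ is symmetric. We have $\|w\|_{H^1}+\|p\|\le C\|\chi\|_{H^{1/2}}$ and, by duality, $\|w\|\le C\|\chi\|$.

The function $G=2w\cdot\nabla\varrho-\varrho p$ belongs to $H^1_0$, and
\[
\Delta G=4\nabla w:\nabla^2\varrho+2w\cdot\nabla\Delta\varrho-p\Delta\varrho .
\]
Hence $\|G\|_{H^2}\le C\|\chi\|_{H^{1/2}}$. Since $\bn\cdot\partial_\bn w=-\diver_\Gamma\chi$, the normal derivative of $G$ is $p+2\diver_\Gamma\chi$. Therefore
\[
\|p+2\diver_\Gamma\chi\|_{H^{1/2}(\Gamma)}\le C\|\chi\|_{H^{1/2}} .
\]
Multiplying the Stokes system by $(\nabla\varrho\cdot\nabla)w$ gives the Rellich identity (compare \cite{FKV})
\[
\int_\Gamma\bigl(|\nabla w|^2-2|\partial_\bn w|^2+2p\,\bn\cdot\partial_\bn w\bigr)=O(\|\chi\|_{H^{1/2}}^2).
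\]
The last two relations and the Bochner formula yield
\[
\|\Lambda\chi\|^2=\|\nabla_\Gamma\chi\|^2+3\|\diver_\Gamma\chi\|^2+O(\|\chi\|_{H^{1/2}}^2)=\fl(\chi,\chi)+O(\|\chi\|_{H^{1/2}}^2).
\]
Thus $\Lambda$ extends to a map from $H^1$ to $L^2$. By polarization, $\fl(\varphi,\chi)-(\Lambda\varphi,\Lambda\chi)=O(\|\varphi\|_{H^{1/2}}\|\chi\|_{H^{1/2}})$.

Now test $(A-\frac{\nu\mu}\beta)Z$ with $(w,\chi)$. As $(\nabla z,\nabla w)=(\varphi,\Lambda\chi)=(\Lambda\varphi,\chi)$, we find
\[
\|(\Lambda-\mu)\varphi\|\le C\bigl(|(A-\tfrac{\nu\mu}\beta)Z|+|Z|+\mu\|z\|\bigr).
\]
The identity $(\Lambda\varphi,\Lambda\chi)-\mu^2(\varphi,\chi)=((\Lambda-\mu)\varphi,(\Lambda+\mu)\chi)$ concludes the proof.
\end{proof}

\subsection{Solenoidal fields near a surface}
Near a closed hypersurface $\Sigma$ we use the coordinates $(x,r)\mapsto x-r\bn(x)$, with volume element $\mathsf J\,d\Sigma\,dr$. If $\Psi(\cdot,r)$ is a family of tangent fields on $\Sigma$, then the field given in these coordinates by
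\begin{equation}\label{R}
\cR\Psi=\mathsf J^{-1}\bigl(\partial_r\Psi-(\diver_\Sigma\Psi)\partial_r\bigr)
\end{equation}
is solenoidal. We fix a smooth function $\varsigma$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

Let $\bK=(V\cap H^3(\Omega))\times(L^2_T\cap H^2(\Gamma))$, which is dense in $\bH$. With $\Sigma=\Gamma$ and small $\theta>0$, the linear map
\[
\cJ_\theta(z,\varphi)=\bigl(z+\cR[r\varsigma(r/\theta)(\varphi-z|_\Gamma)],\ \varphi\bigr)
\]
sends $\bK$ into $\bV$ and changes $z$ only where $r\le2\theta$. It satisfies
\begin{equation}\label{J}
\|\cJ_\theta Z\|_\bV\le C\theta^{-1/2}\|Z\|_\bK,\qquad|\cJ_\theta Z-Z|\le C\theta^{1/2}(\|z\|_{H^2}+\|\varphi\|_{H^1}).
\end{equation}
Conversely, mollifying and projecting the two components of $Y\in\bV$ gives $Y'\in\bK$ with
\begin{equation}\label{moll}
|Y-Y'|\le C\theta^{1/2}\|Y\|_\bV,\qquad\|Y'\|_\bK\le C\theta^{-2}\|Y\|_\bV .
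\end{equation}

\section{Existence and stability of solutions}\label{s:sol}
Let $\cN(Y)=(\Pi(y\cdot\nabla)y,0)$, and let $F=(\Pi f,g/\beta)$, extended by zero for $t>T$. Then \eqref{nse} reads
\[
\dot Y+A_0Y+\cN(Y)=F+(\Pi1_\omega u,0).
\]
A \emph{weak solution} on $[t_0,t_1]$ is a weakly continuous $\bH$-valued function in $L^2(t_0,t_1;\bV)$ that satisfies this equation in $\bV'$, and the energy inequality between $t_0$ and every later time. The Galerkin method gives one for each initial state in $\bH$, as in \cite[Sect.~4]{PR}. A finite concatenation of weak solutions is a weak solution.

\begin{lemma}\label{l:stab}
Let $Y$ be a weak solution. Let $W\in C([t_0,t_1];\bV)\cap C^1([t_0,t_1];\bH)$ have interior component $w=w_1+w_2$, and suppose that
\[
\dot W+A_0W+\cN(W)=F+(\Pi1_\omega u,0)+R_1+R_2 .
\]
Put $\mathsf g=\|\nabla w_1\|_{L^\infty}+C(1+\|w_2\|_{H^1}^4)$. Then $E=Y-W$ satisfies
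\[
\Bigl(|E(t)|^2+\int_{t_0}^t\|E\|_\bV^2\Bigr)^{1/2}\le e^{\int\mathsf g}\Bigl(\bigl(|E(t_0)|^2+2\|R_2\|_{L^2\bV'}^2\bigr)^{1/2}+\|R_1\|_{L^1\bH}\Bigr).
\]
\end{lemma}
\begin{proof}
Let $e$ be the interior component of $E$. The weak--strong argument of \cite{Se} gives
\[
|E(t)|^2+2\int_{t_0}^t\|E\|_\bV^2\le|E(t_0)|^2+2\int_{t_0}^t\bigl(\kappa|E|^2-((e\cdot\nabla)w,e)-\langle R_1+R_2,E\rangle\bigr).
\]
Since $\|e\|_{L^4}^2\le C|E|^{1/2}\|E\|_\bV^{3/2}$, the last integrand is at most $\frac12\|E\|_\bV^2+\mathsf g|E|^2+|R_1||E|+\|R_2\|_{\bV'}^2$. The Gronwall lemma gives the result.
\end{proof}

\section{Approximate controllability}\label{s:app}

\begin{theorem}\label{t:app}
Let $\Omega$ be a bounded connected $C^5$ domain and let Assumption~\ref{a:data} hold. For all $Y_0,Y_1\in\bH$, $t_0\ge0$, and $\eta>0$, there are $t_1\in(t_0,t_0+\eta)$, an $L^2$ control, and a weak solution with $Y(t_0)=Y_0$ and $|Y(t_1)-Y_1|<\eta$.
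\end{theorem}

The proof is given in Section~\ref{ss:app}, after three lemmas.

\subsection{Realizable maps}
Call a continuous map $S\colon\bH\to\bH$ \emph{realizable} if the conclusion of Theorem~\ref{t:app} holds for all $Y_0,t_0,\eta$ with $Y_1=S(Y_0)$. By continuity, compositions of realizable maps are realizable. Let $\cG$ be the set of $G\in\bH$ such that the translations by all real multiples of $G$ are realizable. It is a closed subspace, and we must show that $\cG=\bH$.

First, $\Pi L^2(\omega)\times\{0\}\subset\cG$. Indeed, given $u\in L^2(\omega)$, take $Y',G'\in\bV$ close in $\bH$ to $Y_0$ and $(\Pi u,0)$. Apply the control $u/\sigma$ during a time $\sigma$, use Lemma~\ref{l:stab} with $W=Y'+(t-t_0)G'/\sigma$, and let $\sigma\to0$.

The next lemma says that elements of $\cG$ can be used as forces.

\begin{lemma}\label{l:track}
Let $W$ and $\mathsf g$ be as in Lemma~\ref{l:stab} on $[0,\sigma]$, except that now
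\[
\dot W+A_0W+\cN(W)=G+R_1+R_2,\qquad G\in C([0,\sigma];\cG).
\]
From any state $Y_0$ and any starting time one can reach, in a time less than $2\sigma$, a state whose distance to $W(\sigma)$ is at most
\[
Ce^{\int\mathsf g}\bigl(|Y_0-W(0)|+\|R_1\|_{L^1\bH}+\|R_2\|_{L^2\bV'}+\sigma^{1/2}\bigr),
\]
where $C$ depends only on $F$.
\end{lemma}
\begin{proof}
Take $G'\in C([0,\sigma];\bV)$ with $|G-G'|\le\eta$, and then a fine partition $(t_i)$ of $[0,\sigma]$. On each piece let the system evolve freely, and compare it with $W-\int_{t_i}^tG'$. The residual in Lemma~\ref{l:stab} is $R_1+R_2+G-G'-F$, plus a term that tends to zero uniformly in $\bV'$ with the mesh. The change in $\mathsf g$ also tends to zero.

At the end of each piece, realize the translation by $\int_{t_i}^{t_{i+1}}G\in\cG$, with total error and total duration below $\eta$. The jumps of the distance to the comparison functions add up to at most $(1+\sigma)\eta$. The free pieces have total length $\sigma$, so $F$ contributes at most $\sigma^{1/2}\|F\|_{L^2\bH}$. Chain the estimates of Lemma~\ref{l:stab}, using $\sqrt{(a+b)^2+c^2}\le\sqrt{a^2+c^2}+b$, and take $\eta$ and the mesh small.
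\end{proof}

\subsection{Rotations generated by potential flows}
Fix an absolute constant $\varkappa\in(0,\frac16)$ with $(e/\varkappa)^{3\varkappa}\le e^{1/40000}$.

\begin{lemma}\label{l:cycle}
Let $B=B(0,1+\varkappa)$ and $x^*=(1+\varkappa,0,\dots,0)$. There is a solenoidal field $M\in C_c^\infty(B(0,3))$ whose time-one flow $\exp M$ exchanges $x^*$ and $-x^*$, with the following property, which also holds for $-M$. For all large integers $m$ there are a smooth solenoidal field $\xi$ and a smooth function $\mathsf p$ on $[0,1]\times\R^d$ such that:
\begin{enumerate}
\item[(a)] $\xi$ vanishes for $|x|\ge3$ and at the times $0$ and $1$, and $\|\xi\|_{C^1_tC^5_x}\le1$;
\item[(b)] $\|\xi-\nabla\mathsf p\|_{C^1_tC^2_x}\le m^{-640}$ outside $B$;
\item[(c)] the flow of $\xi$ at time $1$ is $\mathrm{id}+M/m+o(1/m)$ in $C^1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\varpi,\vartheta)$ be the polar coordinates of $(x_1,x_2)$, and $v=\varpi^2/|x|^4$. Write $(a\wedge b)_{ik}=a_ib_k-b_ia_k$ and $(\diver Q)_i=\sum_k\partial_kQ_{ik}$. For solenoidal fields,
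\[
[a,b]:=(a\cdot\nabla)b-(b\cdot\nabla)a=\diver(b\wedge a).
\]
Take smooth radial cutoffs $\chi_0,\chi_1$. The first is supported in $\{1<|x|<3\}$ and equals $1$ for $1+\frac\varkappa3\le|x|\le2$. The second vanishes for $|x|\le1+\frac\varkappa3$ and equals $1$ for $|x|\ge1+\frac{2\varkappa}3$. For $P\in C_c^\infty(1-3\varkappa,1)$, put $G=|x|^{4-2d}P(v)$ and
\[
M=\diver(\chi_1\nabla\vartheta\wedge\nabla G)=\diver(\varpi^{-2}\chi_1\nabla G)\,\partial_\vartheta .
\]
Its flow rotates each orbit of $\partial_\vartheta$ rigidly. We have $v(x^*)\in(1-3\varkappa,1)$ and $\nabla v(x^*)\ne0$. Taking $P=P'=0$ and a suitable value of $P''$ at $v(x^*)$, we make the angular speed at $x^*$ equal to $\pi$.

Let $D=\lceil2000\log m\rceil$, and expand the Bernstein polynomial
\[
P_D(v)=\sum_iP(i/D)\tbinom Div^i(1-v)^{D-i}=\sum_{D/2\le j\le D}c_jv^j .
\]
Then $P_D\to P$ in every $C^k[0,1]$; see \cite{Lo}. By the choice of $\varkappa$,
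\[
\sum|c_j|\le C\sum_{l\le3\varkappa D}\tbinom Dl2^l\le C(e/\varkappa)^{3\varkappa D}\le Cm^{1/20}.
\]
The Kelvin transforms $p_j=|x|^{2-d}((x_1+\mathrm ix_2)/|x|^2)^j$ are harmonic for $x\ne0$. Define real solenoidal fields by
\[
a_j+\mathrm ib_j=-j^{-1}\diver(\chi_0\nabla p_j\wedge x),\qquad a_j'=2c_ja_j/j .
\]
By homogeneity, $a_j+\mathrm ib_j=\nabla p_j$ where $\chi_0=1$. There $b_j\wedge a_j=\frac j2\nabla\vartheta\wedge\nabla(|x|^{4-2d}v^j)$.

On $\{|x|\ge1\}$, each derivative of $p_j$ is bounded by a power of $D$. On the subset where $v\le\frac14$, which contains $\{|x|\ge2\}$, there is an additional factor $2^{-D/2}\le m^{-690}$. Considering separately $\{v\ge\frac14\}$ and $\{v\le\frac14\}$, we obtain
\[
M_D:=\diver\Bigl(\chi_1\sum b_j\wedge a_j'\Bigr)\longrightarrow M\quad\text{in }C^1 .
\]
The solenoidal field $M'=M_D-\sum[a_j',b_j]$ is supported in $B$. All of $a_j',b_j,M'$ are $O(m^{1/10})$ in $C^5$.

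For each $j$ in turn, follow the fields $a_j',b_j,-a_j',-b_j$, each during a time $m^{-1/2}$. By Taylor expansion, the resulting map is $\mathrm{id}+m^{-1}[a_j',b_j]+O(m^{-6/5})$ in $C^1$. Finally follow $M'$ during a time $1/m$. The composition of these $O(\log m)$ maps satisfies (c).

Reparametrize this motion smoothly on $[0,1]$, with zero speed at the junctions and at both ends. This defines $\xi$, with norm $O(D^2m^{-2/5})$, so (a) holds. Let $\mathsf p$ be the corresponding combination of the real and imaginary parts of the functions $\chi_1p_j$. Outside $B$, the difference $\xi-\nabla\mathsf p$ is supported in $\{|x|\ge2\}$, and (b) follows. Replacing $P$ by $-P$ treats $-M$.
\end{proof}

For a volume preserving diffeomorphism $\Phi$ of $\Omega$, equal to the identity near $\Gamma$, set
\[
T_\Phi(y,\varphi)=\bigl(\Pi[(\nabla\Phi^{-1})^\top(y\circ\Phi^{-1})],\ \varphi\bigr).
\]
This action preserves gradients, so $T_{\Phi\circ\Phi'}=T_\Phi T_{\Phi'}$. Write $\curl z\times w=(\nabla z-\nabla z^\top)w$, so that $\cN(Y)=(\Pi(\curl y\times y),0)$. If $\Phi_t$ is the flow of $\xi$, then $Z=T_{\Phi_t}Y$ solves
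\begin{equation}\label{transp}
\dot Z+(\Pi(\curl z\times\xi),0)=0 .
\end{equation}

\begin{lemma}\label{l:rot}
Place the configuration of Lemma~\ref{l:cycle} in $\Omega$ by a similarity, so that the image of $\overline{B(0,3)}$ lies in $\Omega$. If $\Pi L^2(B)\times\{0\}\subset\cG$, then $T_{\exp M}$ and its inverse are realizable.
\end{lemma}
\begin{proof}
It suffices to treat $M$. Given $Y_0$, fix $Y^*\in\bK$ close to it in $\bH$. Put $Y_k^*=T_{\exp(kM/m)}Y^*$ for $0\le k\le m$; these states are bounded in $\bK$. We perform $m$ rounds. Suppose that round $k$ starts at a distance $\rho_k\le1$ from $Y_k^*$. Constants may depend on $Y^*$ and on the similarity, but not on $k$ or $m$.

\emph{Rest.} Let the system evolve freely during a time $m^{-12}$. Use Lemma~\ref{l:stab} with the constant function $W=\cJ_{m^{-4}}Y_k^*$ and $w_1=0$. By \eqref{J}, $\|W\|_\bV\le Cm^2$ and $|W-Y_k^*|\le Cm^{-2}$. Thus $\int\mathsf g\le Cm^{-4}$, and the residuals contribute $O(m^{-2})$. We can therefore stop at a time at which the state $Y$ satisfies
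\[
|Y-Y_k^*|\le\rho_k+Cm^{-2},\qquad\|Y\|_\bV\le Cm^6 .
\]

\emph{Transport.} By \eqref{moll} with $\theta=m^{-16}$, there is $Y'$ with $|Y-Y'|\le Cm^{-2}$ and $\|Y'\|_\bK\le Cm^{38}$. Let $\Phi_t$ be the flow of the field $\xi$ of Lemma~\ref{l:cycle}. Put $Z(t)=T_{\Phi_t}Y'$, $\cJ=\cJ_{m^{-80}}$, $\sigma=m^{-320}$, and
\[
W(t)=\sigma^{-1}(\xi(t/\sigma),0)+\cJ Z(t/\sigma),\qquad0\le t\le\sigma .
\]
By \eqref{J}, $|(\cJ-1)Z|+|(\cJ-1)\dot Z|\le Cm^{-2}$ and $\|\cJ Z\|_\bV\le Cm^{78}$. With $w_1=\sigma^{-1}\xi$ we get $\int\mathsf g\le C$. The map $\cJ$ changes nothing on the support of $\xi$. Hence, by \eqref{transp},
\begin{gather*}
\dot W+A_0W+\cN(W)=(\Pi U,0)+\sigma^{-1}(\cJ-1)\dot Z+A_0\cJ Z+\cN(\cJ Z),\\
U=\sigma^{-2}\dot\xi^\circ-\sigma^{-1}\nu\Delta\xi^\circ+\sigma^{-1}\curl\xi^\circ\times w,\qquad\xi^\circ=\xi-\nabla\mathsf p .
\end{gather*}
The part $(\Pi1_BU,0)$ lies in $\cG$. By (b), $U$ is $O(1)$ in $L^2(\Omega\setminus B)$. The second term on the right is $O(m^{-2})$ in $L^1\bH$, and the last two are $O(m^{-4})$ in $L^2\bV'$. By Lemma~\ref{l:track}, we reach a state within $Cm^{-2}$ of $T_{\Phi_1}Y$.

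\emph{Iteration.} By (c), the norm of $T_{\Phi_1}$ on $\bH$ is at most $1+C_M/m$, where $C_M$ depends only on $M$. Also $|T_{\Phi_1}Y_k^*-Y_{k+1}^*|=o(1/m)$, uniformly in $k$. Thus
\[
\rho_{k+1}\le(1+C_M/m)\rho_k+o(1/m).
\]
It follows that $\rho_k\le e^{C_M}|Y_0-Y^*|+o(1)$ for all $k\le m$. The total duration is $O(m^{-11})$. Choose first $Y^*$ and then $m$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:app}}\label{ss:app}
Let $\cO$ be the union of the open sets $\cO'\subset\Omega$ with $\Pi L^2(\cO')\times\{0\}\subset\cG$. It has the same property and contains $\omega$.

Suppose that $\cO\ne\Omega$. By connectedness, some ball contained in $\cO$ has a boundary point $x^*\in\Omega\setminus\cO$. Let $B$ be a much smaller ball inside it, tangent at $x^*$. The point of $\partial B$ opposite to $x^*$ lies in $\cO$. Lemmas~\ref{l:cycle} and~\ref{l:rot} give a map $\Phi$ sending that point to $x^*$, such that $T_\Phi^{\pm1}$ are realizable. Conjugating translations by $T_\Phi$ shows that $T_\Phi\cG\subset\cG$. Therefore $\Phi(\cO)\subset\cO$, and $x^*\in\cO$. This contradiction proves that $H\times\{0\}\subset\cG$.

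It remains to move the wall. Let $\chi$ be a tangent field of class $C^4$. For a small fixed $\theta$, put
\[
z_1=\cR[r\varsigma(r/\theta)\chi],\qquad z_2=\tfrac\beta{2\nu}\cR[r^2\varsigma(r/\theta)\chi].
\]
On $\Gamma$ we have $z_1=\chi$, $z_2=0$, and $\nu\fL z_2=-\beta\chi$. Hence $(z_1,\chi)+A_0(z_2,0)\in H\times\{0\}$. Take $Y'\in D(A)$ close to $Y_0$, and
\[
W(t)=Y'+t\sigma^{-1}(z_1,\chi)+\sigma^{-1}(z_2,0),\qquad0\le t\le\sigma .
\]
Modulo $H\times\{0\}$, the expression $\dot W+A_0W+\cN(W)$ stays bounded in $\bV'$ as $\sigma\to0$. Moreover, $\int\mathsf g\to\|\nabla z_2\|_{L^\infty}$. Translate by $\sigma^{-1}(z_2,0)$, apply Lemma~\ref{l:track}, and translate back. This realizes the translation by $(z_1,\chi)$. Such fields $\chi$ are dense in $L^2_T$, so $\cG=\bH$.\qed

\section{Observability}\label{s:obs}
From now on $\Omega=\Omega_q$, $n=d-1$, and
\[
\epsilon=1/(400s).
\]
On a subinterval of $[0,T]$ of length $\tau$, reverse time and let $b$ be the reversed target. The adjoint of the linearized system is
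\begin{equation}\label{adj}
\dot Z+AZ=\mathcal C(t)Z:=\kappa Z+\bigl(\Pi[(b\cdot\nabla)z-(\nabla b)^\top z],0\bigr),\qquad Z=(z,\varphi),\quad0<t<\tau .
\end{equation}

\begin{theorem}\label{t:obs}
With probability one, for all data satisfying Assumptions~\ref{a:data} and~\ref{a:target}, there are $C,\tau_1>0$ such that, on every subinterval of length $\tau\le\tau_1$, the solutions of \eqref{adj} satisfy
\[
|Z(\tau)|\le\exp(C\tau^{-4/\epsilon})\|z\|_{L^2((0,\tau)\times\omega)} .
\]
\end{theorem}

The proof is given in Section~\ref{ss:obs}. Randomness enters only through Proposition~\ref{p:rough}, which involves nothing but the wall.

\subsection{The random wall}
For a large integer $\mu$, put $\ell=\mu^{-1+3\epsilon}$, and choose $j$ with $a=2^{-j}\in(\frac12\mu^{-1-\epsilon},\mu^{-1-\epsilon}]$. Let $\widetilde q$ be a mollification of $q-q_j$ at scale $\ell$, in fixed charts and with a kernel whose moments of orders $1,\dots,s$ vanish. Then $\widetilde q$ is independent of $q_j$, and
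\begin{equation}\label{qt}
\|\widetilde q\|_{C^i}\le C_i\ell^{-(i-s)_+}\quad(i\ge0),\qquad\|q-\widetilde q\|_{C^i}\le C\ell^{s-i}\quad(0\le i\le s),
\end{equation}
with deterministic constants. Let $\tG=\Gamma_{\widetilde q}$, with normal $\widetilde\bn$. Regarding functions on $\Gamma_0$ as functions on $\tG$, define
\[
X\colon\tG\to\Gamma,\quad X(x)=x-(q-\widetilde q)\bn_0,\qquad\gamma=(\bn_0\cdot\widetilde\bn)(q-\widetilde q).
\]
Let $\mathsf L$ be the elliptic operator on tangent fields of $\tG$ defined by the form $\fl$ of that surface. Let $\cE_\mu$ be the span of its eigenfields with eigenvalues $\lambda^2$ such that $|\lambda-\mu|\le\mu^{3/4}$.

Finally, fix $\phi_0\in C_c^\infty((-2,2)^d)$, equal to $1$ on $[-1,1]^d$, and put
\[
\chi_{c,i}(x)=\ell^{-n/2}(x-c)_i\,\phi_0((x-c)/\ell),\qquad c\in\ell\mathbb Z^d,\quad1\le i\le d .
\]
Gradients of these functions are taken along $\tG$.

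\begin{proposition}\label{p:rough}
With probability one, for all large $\mu$ and all $e\in\cE_\mu$,
\[
\sum_{c,i}\Bigl(\int_{\tG}\gamma\,e\cdot\nabla\chi_{c,i}\Bigr)^2\ge v_\mu\|e\|^2,\qquad v_\mu=\mu^{-2s-(2s+9)\epsilon}.
\]
\end{proposition}
\begin{proof}
We condition on all levels in \eqref{rand} except $j$. This fixes $\tG$ and $\cE_\mu$. By \eqref{qt}, the surfaces $\tG$ are bounded in $C^5$, so all constants below are uniform. For $e\in\cE_\mu$ with $\|e\|=1$, we have $\|e\|_{H^i}\le C\mu^i$ for $i\le2$, and $\|(\mathsf L-\mu^2)e\|\le3\mu^{7/4}$. In particular, $\dim\cE_\mu\le C\mu^n$.

\emph{Step 1: fields in $\cE_\mu$ do not concentrate.} Write $\tG$ as a graph over one of its tangent planes, and multiply $e$ by a cutoff at scale $\mu^{-1/2}$. Freezing the coefficients and commuting the cutoff both cost $O(\mu^{3/2})$. The Fourier transform $\widehat e(k)$ of the result therefore satisfies
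\[
\bigl\|(|k|^2+3k\otimes k-\mu^2)\widehat e\,\bigr\|\le C\mu^{7/4}.
\]
This symbol degenerates only on the spheres $|k|=\mu$ and $|k|=\mu/2$. The frequencies at a distance greater than $\mu^{7/8}$ from them contribute $O(\mu^{-1/8})$ in $L^2$. The others fill a volume $O(\mu^{n-1/8})$, so they contribute $O(\mu^{n/2-1/16})$ in $L^\infty$. Consequently,
\begin{equation}\label{nonc}
\|e\|_{L^2(\tG\cap\operatorname{supp}\chi_{c,i})}^2\le C\mu^{6\epsilon-1/8}.
\end{equation}

\emph{Step 2: the expectation.} Let $G_{c,i}$ be the quadratic form $e\mapsto(\int\gamma\,e\cdot\nabla\chi_{c,i})^2$ on $\cE_\mu$. For $x\in\Xi_j$, let $\phi_x$ be the function $(\bn_0\cdot\widetilde\bn)\phi(2^j(\cdot-x))$, carried to $\tG$. It is nonnegative, and bounded below on a patch of size comparable to $a$. Since $a\ll\ell$, its support lies in some cube $c+[-\ell,\ell]^d$, where $e\cdot\nabla\chi_{c,i}=\ell^{-n/2}e_i$. Bounding second moments from below by variances, we get
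\[
\mathbb E\sum G_{c,i}(e)\ge\tfrac13\eta_0^2j^{-4}a^{2s}\ell^{-n}\sum_x\Bigl|\int\phi_xe\Bigr|^2 .
\]
The Poincar\'e inequality on patches of size $Ca$ gives
\[
\|e\|^2\le Ca^{-n}\sum_x\Bigl|\int\phi_xe\Bigr|^2+Ca^2\|e\|_{H^1}^2 .
\]
The last term is absorbed, because $a\mu\to0$. Hence, for large $\mu$,
\[
\mathbb E\sum G_{c,i}\ge C^{-1}j^{-4}a^{2s}(a/\ell)^n\ge2v_\mu .
\]

\emph{Step 3: concentration.} We use the matrix Bernstein inequality \cite[Thm.~1.4]{Tr}. If $S_k$ are independent centered symmetric $D\times D$ matrices with $\|S_k\|\le R$ and $\|\sum\mathbb ES_k^2\|\le\Sigma$, then
\[
\mathbb P\Bigl(\Bigl\|\sum S_k\Bigr\|\ge t\Bigr)\le2D\exp\Bigl(-\frac{t^2}{2\Sigma+2Rt/3}\Bigr).
\]
Split the indices into $5^dd$ classes, according to $i$ and to $c$ modulo $5\ell$. Within a class the forms $G_{c,i}$ are independent, since no bump meets two of the supports.

As $|\gamma|\le C\ell^s$, we have $\sum G_{c,i}\le C\ell^{2s}$. By \eqref{nonc}, $0\le G_{c,i}\le R:=C\ell^{2s}\mu^{6\epsilon-1/8}$. The inequality thus applies to $G_{c,i}-\mathbb EG_{c,i}$ in each class, with $\Sigma=CR\ell^{2s}$ and $t=v_\mu/(5^dd)$. The assertion fails for a given $\mu$ with probability at most
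\[
C\mu^n\exp\bigl(-C^{-1}\mu^{1/8-(16s+24)\epsilon}\bigr)\le C\mu^n\exp(-C^{-1}\mu^{1/16}).
\]
The Borel--Cantelli lemma finishes the proof.
\end{proof}

We now fix a wall for which Proposition~\ref{p:rough} holds.

\subsection{The Dirichlet quotient}
By density, we may assume that $0\ne Z(0)\in\bV$. Then $Z\in L^2(0,\tau;D(A))\cap H^1(0,\tau;\bH)$. Put
\[
N=\|Z\|_\bV^2/|Z|^2,\qquad Q=|(A-N)Z|/|Z| .
\]
We have $|\mathcal CZ|\le c_1\|Z\|_\bV$ and $\dot N=2((A-N)Z,\dot Z)/|Z|^2$. Hence
\begin{equation}\label{freq}
\Bigl|\frac d{dt}\log|Z|+N\Bigr|\le c_1\sqrt N,\qquad|\dot N+2Q^2|\le Q^2+c_1^2N .
\end{equation}
So $Z$ never vanishes, and $e^{-c_1^2t}N$ is nonincreasing. We fix $\tau_1\le1$ with $e^{c_1^2\tau_1}\le2$. Then $|Z(t)|\le2|Z(t')|$ for $t'\le t$. If $N\le4K$ on an interval $J$, then $\int_JQ^2\le CK$.

\subsection{Propagation of smallness}

\begin{lemma}\label{l:small}
Let $K$ be large and $h=K^{-1+2\epsilon}$. Let $J$ be an interval of length $K^{-\epsilon/2}$ on which $N\le4K$, and let $t_0$ lie in its middle half. If
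\begin{equation}\label{tiny}
|Z(t_0)|=1,\qquad\|z\|_{L^2(J\times\omega)}\le\exp(-K^{1-\epsilon}),
\end{equation}
then
\[
\int_{|t-t_0|\le1/K}\int_{\varrho>h}|z|^2\le\exp(-K^{\epsilon/2}).
\]
\end{lemma}
\begin{proof}
Take a ball $\omega_0\Subset\omega$. The construction of \cite[Lem.~1.1]{FI} gives $\mathsf w\in C^4(\overline\Omega)$, positive in $\Omega$, zero on $\Gamma$, and without critical points in $\overline\Omega\setminus\omega_0$. Put $\Theta=e^{\lambda\mathsf w}-1$. For a fixed large $\lambda$, all large $L$, all $c\in\R$, and $v$ compactly supported in $\R\times\Omega$,
\begin{equation}\label{carl}
L^3\|e^{L\Theta}v\|^2+L\|e^{L\Theta}\nabla v\|^2\le C\|e^{L\Theta}(c\partial_t-\Delta)v\|^2+CL^3\|e^{L\Theta}v\|_{L^2(\R\times\omega_0)}^2 .
\end{equation}
We recall the proof. Let $w=e^{L\Theta}v$ and $S=-\Delta-L^2|\nabla\Theta|^2$. The operator $c\partial_t$ is skew and commutes with $S$. Thus $\|e^{L\Theta}(c\partial_t-\Delta)v\|^2$ is at least
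\[
\|Sw\|^2+\iint\bigl(4L\nabla^2\Theta(\nabla w,\nabla w)+4L^3\nabla^2\Theta(\nabla\Theta,\nabla\Theta)w^2-L(\Delta^2\Theta)w^2\bigr).
\]
Use $\|Sw\|^2\ge(Sw,C'L\lambda e^{\lambda\mathsf w}w)-C_\lambda L^2\|w\|^2$, with $C'$ large and independent of $\lambda$. This gives the lower bound
\[
L\|\nabla w\|^2+L^3\iint e^{3\lambda\mathsf w}(4\lambda^4|\nabla\mathsf w|^4-C\lambda^3)w^2-C_\lambda L^2\|w\|^2,
\]
and \eqref{carl} follows.

Now let $L=c_2K^{1-\epsilon}$, with $c_2$ small, and $\mathsf e(t)=e^{-10K|t-t_0|}$. By \eqref{freq}, $\mathsf e|Z|^2\le1$ on $J$. Therefore $\int_J\mathsf e|AZ|^2\le CK^2$. The vorticity $\zeta=\curl z$ satisfies
\[
|\partial_t\zeta-\nu\Delta\zeta|+|\Delta z|\le C(|\nabla\zeta|+|\nabla z|).
\]
Take a cutoff supported in $J\times\{\varrho\ge1/L\}$, equal to $1$ where $|t-t_0|\le|J|/8$ and $\varrho\ge2/L$, with derivatives bounded by powers of $K$. Multiply $\zeta$ and $z$ by this cutoff and by $\mathsf e$, apply \eqref{carl} to both, and add. The first order terms are absorbed. So is the term containing $\dot{\mathsf e}$, because $K^2\ll L^3$. Three remainders are left, which we estimate with Lemma~\ref{l:reg}.

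Where $\varrho\le2/L$, the weight $e^{L\Theta}$ is bounded, and the contribution is at most $K^C$. Where $|t-t_0|\ge|J|/8$, we have $\mathsf e\le e^{-K|J|}$ with $K|J|\gg L$, and the contribution is at most $1$. On $\omega_0$, interpolation gives
\[
\|z\|_{H^1(\omega_0)}^2\le C\|z\|_{L^2(\omega)}|AZ| .
\]
By \eqref{tiny}, this contributes at most $K^Ce^{CL}\exp(-K^{1-\epsilon})\le1$, if $c_2$ is small.

The weighted norm of the truncated velocity is therefore at most $K^C$. On $\{\varrho>h\}$ we have $L\Theta\ge C^{-1}K^\epsilon$, and the lemma follows.
\end{proof}

We shall combine this lemma with the Poincar\'e inequality along normals,
\begin{equation}\label{poin}
\|z\|\le Ch\|\nabla z\|+C\|z\|_{L^2(\varrho>h)} .
\end{equation}

\subsection{Observation of a frequency band}

\begin{lemma}\label{l:key}
Let $K$ be large, and let $K\le N\le4K$ on an interval $J$ of length $K^{-\epsilon/2}$. Then there is $t_0\in J$ with $|Z(t_0)|\le\exp(K^{1-\epsilon})\|z\|_{L^2(J\times\omega)}$.
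\end{lemma}
\begin{proof}
Put $\delta=K^{-1-\epsilon}$. The middle half of $J$ contains an interval $I=[t_0,t_0+\delta]$ with
\[
\delta^{-1}\int_IQ^2\le CK^{1+\epsilon/2}.
\]
Suppose that the conclusion fails at this $t_0$. After normalization, \eqref{tiny} holds. Let $\mu=\lfloor\beta N(t_0)/\nu\rfloor$, which is comparable to $K$. We use the objects $\ell,\tG,X,\gamma$ attached to $\mu$. Note that $\ell^2\le\delta\le\ell$, and that $h/\ell$ is comparable to $K^{-\epsilon}$.

Take $0\le\theta\in C_c^\infty(I)$ with integral $1$ and $|\theta^{(i)}|\le C_i\delta^{-1-i}$. Set $\overline Z=(\overline z,\overline\varphi)=\int\theta Z\,dt$.

\emph{Step 1: the wall velocity is close to $\cE_\mu$.} By \eqref{adj} and \eqref{freq}, on $I$ we have $|N-N(t_0)|\le C$ and $|Z-Z(t_0)|\le CK\delta$. Therefore
\[
|\overline Z|=1+o(1),\qquad\|\overline Z\|_\bV\le CK^{1/2},\qquad|(A-\tfrac{\nu\mu}\beta)\overline Z|\le CK^{1/2+\epsilon}.
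\]
By Lemma~\ref{l:small} and \eqref{poin},
\begin{equation}\label{zsmall}
\delta^{-1}\int_I\|z\|\,dt\le ChK^{1/2}=CK^{-1/2+2\epsilon}.
\end{equation}
Hence $\beta\|\overline\varphi\|^2=1+o(1)$. Lemmas~\ref{l:reg} and~\ref{l:wall} give $\|\overline\varphi\|_{H^1}\le C\mu$ and
\[
|\fl(\overline\varphi,\chi)-\mu^2(\overline\varphi,\chi)|\le C\mu^{2/3}(\|\chi\|_{H^1}+\mu\|\chi\|).
\]
The map $X$ is within $C\ell^{s-2}$ of the identity in $C^2$. So the same bound holds on $\tG$ for $e^*=(dX)^{-1}(\overline\varphi\circ X)$. It implies $\|(\mathsf L^{1/2}-\mu)e^*\|\le C\mu^{2/3}$. The projection $e$ of $e^*$ onto $\cE_\mu$ therefore satisfies
\begin{equation}\label{band}
\|\overline\varphi\circ X-e\|\le C\mu^{-1/12},\qquad\|e\|\ge C^{-1}.
\end{equation}

\emph{Step 2: a test field.} Let $\chi=\sum t_{c,i}\chi_{c,i}$, with $\sum t_{c,i}^2=1$. Write
\[
\cL\psi=-\partial_t\psi-\nu\Delta\psi+(b\cdot\nabla)\psi+(\psi\cdot\nabla)b .
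\]
Extend $b$ to $\R^{1+d}$ and mollify it at scale $\ell$, with vanishing moments. The result $\widetilde b$ satisfies $\|b-\widetilde b\|_{C^i}\le C\ell^{s-3/2-i}$ for $i\le1$. Let $\widetilde\cL$ be the operator $\cL$ with $\widetilde b$ in place of $b$.

We use the coordinates $(x,r)$ and the operator \eqref{R} of the surface $\tG$. In the scaled variables $(t/\delta,x/\ell,r/\ell)$, the coefficients of $\ell^2\widetilde\cL$, $\ell\cR$, and $\ell\nabla$ are bounded with all their derivatives, uniformly in $K$. Fix an integer $k\ge(s+2)/\epsilon$, and seek
\[
\Psi=\ell^2\sum_{i=3}^{k+2}(r/\ell)^i\Psi_i(t,x),\qquad\pi=\sum_{i=0}^k(r/\ell)^i\pi_i(t,x),\qquad\pi_0=\theta\chi .
\]
In the Taylor expansion of $\ell(\widetilde\cL\cR\Psi+\nabla\pi)$, the coefficient of $(r/\ell)^i$ has tangential and normal parts
\[
-\nu(i+1)(i+2)(i+3)\Psi_{i+3}+\cdots,\qquad(i+1)\pi_{i+1}+\cdots .
\]
The omitted terms are linear in scaled derivatives of $\Psi_3,\dots,\Psi_{i+2}$ and $\pi_0,\dots,\pi_i$. We can thus cancel these coefficients successively for $0\le i<k$. The first equation is $6\nu\Psi_3=\ell\theta\nabla\chi$.

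The functions $\Psi_i,\pi_i$ are supported in $I$ in time. They and their scaled derivatives inherit the bounds of $\pi_0$, namely $O(\ell/\delta)$ in $L^2(\tG)$ and $O(1/\delta)$ in $L^\infty$. Put $\psi=\cR[\varsigma(r/2h)\Psi]$, extended by zero to the rest of $\Omega$. This field is solenoidal, and
\begin{equation}\label{psi}
\|\psi\|+h\|\nabla\psi\|\le C\delta^{-1}h^{5/2}.
\end{equation}

Near $\tG$ we have $\psi=\ell^{-1}r^2U$, where $U|_{r=0}=3\Psi_3$, and $U$ is $O(1/\delta)$ with its scaled derivatives. On the true wall,
\[
r\circ X=\gamma+O(\ell^{2s}),\qquad\bn\circ X=\widetilde\bn+O(\ell^{s-1}),\qquad\nabla_\Gamma r=O(\ell^{s-1}).
\]
It follows that
\begin{equation}\label{trace}
\|\psi\|_{C^1(\Gamma)}+\delta\|\partial_t\psi\|_{C^1(\Gamma)}+\|\nu(\partial_\bn\psi)\circ X+\theta\gamma\nabla\chi\|_{L^\infty}\le C\delta^{-1}\ell^{2s-2}.
\end{equation}

\emph{Step 3: the flux through the corrugation is small.} The trace of $\psi$ has zero total flux. Let $\psi^\sharp$ be its extension to $\Omega$ by the steady Stokes system. We test \eqref{adj} with $(\psi-\psi^\sharp,0)$. By \eqref{trace}, the terms containing $\psi^\sharp$ are $O(\delta^{-1}\ell^{2s-2})$, which is $O(\ell^{s+1})$ because $s\ge5$. Since $z$ is orthogonal to gradients, we get
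\[
\int_I\int_\Omega z\cdot\bigl(\cL\psi+\nabla(\varsigma(r/2h)\pi)\bigr)+\nu\int_I\int_\Gamma\varphi\cdot\partial_\bn\psi=O(\ell^{s+1}).
\]
By \eqref{zsmall} and \eqref{psi}, replacing $\cL$ by $\widetilde\cL$ costs at most $C\ell^{s-3/2}h^{5/2}K^{1/2}\le C\ell^{s+1/2}$. After this replacement, the factor multiplying $z$ is $O(\delta^{-1}\ell^{-1}(h/\ell)^k)$ where $r\le2h$, and this region contributes $O(\ell^{s+1})$. Where $r\ge2h$, we have $\varrho>h$. There the factor is bounded by a power of $K$, and $z$ is exponentially small by Lemma~\ref{l:small}.

The boundary integral is thus $O(\ell^{s+1/2})$. The Jacobian of $X$ is $1+O(\ell^{s-1})$, so \eqref{trace} gives
\[
\Bigl|\int_{\tG}\gamma\,(\overline\varphi\circ X)\cdot\nabla\chi\Bigr|\le C\ell^{s+1/2}.
\]

\emph{Step 4: conclusion.} We have $\|\gamma\nabla\chi\|\le C\ell^s$. By \eqref{band}, it follows that $|\int\gamma\,e\cdot\nabla\chi|\le C\ell^s\mu^{-1/12}$. Take the supremum over $(t_{c,i})$ and use Proposition~\ref{p:rough}. We obtain
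\[
\mu^{-s-(s+5)\epsilon}\le C\mu^{-s+3s\epsilon-1/12}.
\]
This is false for large $K$, since $(4s+5)\epsilon<1/12$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:obs}}\label{ss:obs}
For dyadic $K$, let $I_K$ be the interval on which $K\le e^{-c_1^2t}N<2K$. On it, $K\le N\le4K$. Let $K_*$ be the least dyadic number, above a large fixed threshold, such that
\[
\sum_{K\ge K_*\text{ dyadic}}2K^{-\epsilon/2}\le\tau/2 .
\]
Then $K_*\le C\tau^{-2/\epsilon}$.

Suppose first that $|I_K|>2K^{-\epsilon/2}$ for some $K\ge K_*$. Then $I_K$ contains two consecutive intervals $J,J'$ of length $K^{-\epsilon/2}$. Apply Lemma~\ref{l:key} on $J$. On $J'$, \eqref{freq} gives decay at a rate at least $K/2$. Hence
\[
|Z(\tau)|\le4\exp\bigl(K^{1-\epsilon}-\tfrac12K^{1-\epsilon/2}\bigr)\|z\|_{L^2(J\times\omega)}\le C\|z\|_{L^2(J\times\omega)} .
\]

Otherwise, $N\le2K_*$ on $(\tau/2,\tau]$. Let $K=K_*^2$, and take $J\subset(\tau/2,\tau]$ of length $K^{-\epsilon/2}$, with midpoint $t_0$. Normalize $|Z(t_0)|=1$. If \eqref{tiny} held, then Lemma~\ref{l:small}, \eqref{poin}, and the trace inequality would give a time $t$ within $1/K$ of $t_0$ at which
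\[
|Z(t)|^2\le C\|z(t)\|\,\|Z(t)\|_\bV\le ChK_*=CK^{-1/2+2\epsilon}.
\]
But $|Z(t)|\ge e^{-5}$ by \eqref{freq}. So \eqref{tiny} fails, and $|Z(\tau)|\le2\exp(K_*^2)\|z\|_{L^2(J\times\omega)}$.\qed

\section{Exact controllability}\label{s:ex}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Part (ii) follows from Theorem~\ref{t:obs} by duality. If $\tau>\tau_1$, we control during a time $\tau_1$ only.

For (i), we first treat states close to the target, by an iteration in the spirit of \cite{LR,ACU}. The difference $E=Y-\widehat Y$ solves the linearized system with the additional term $\cN(E)$. The linearized system has maximal regularity in $\mathcal X=C(\bV)\cap L^2(D(A))$, uniformly over subintervals of $[0,T]$. By Lemma~\ref{l:reg},
\[
\|(y\cdot\nabla)z\|\le\|y\|_{L^6}\|\nabla z\|_{L^3}\le C\|Y\|_\bV|AZ| .
\]
Suppose that the $\bV$ norm of the initial difference and the $L^2$ norm of the control add up to a small number $\rho$. The contraction principle then gives a solution of size $O(\rho)$ in $\mathcal X$, which differs from the linear one by $O(\rho^2)$.

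Start at any time $t_0\le T/2$. Take consecutive intervals of lengths $\tau^{(i)}=\tau^{(0)}(2/3)^{i/(1600s)}$, with sum $T/2$. On each of them, apply the control of (ii) that belongs to the current difference. Let $\rho_i$ be the $\bV$ norm of that difference at the start of interval $i$. There is $c>0$, independent of $t_0$, such that
\[
\|u\|+\|E\|_{\mathcal X}\le e^{c(3/2)^i}\rho_i\ \text{ on interval }i,\qquad\rho_{i+1}\le e^{c(3/2)^i}\rho_i^2,
\]
as long as $x_i:=e^{2c(3/2)^i}\rho_i\le1$. Hence $x_{i+1}\le x_i^2$. If $\rho_0\le\frac12e^{-2c}$, then $\sum x_i<\infty$. We obtain an $L^2$ control and a solution $E\in\mathcal X$ with $E(t_0+T/2)=0$. After that time we take $u=0$ and $Y=\widehat Y$.

Now let $Y_0\in\bH$ be arbitrary, and let $\eta>0$. By Theorem~\ref{t:app} and the continuity of $\widehat Y$, we can achieve $|E(t_1)|\le\eta$ at some time $t_1<T/4$. Continue with a free weak solution. Lemma~\ref{l:stab} with $W=\widehat Y$ gives $\int_{t_1}^{T/2}\|E\|_\bV^2\le C\eta^2$. For small $\eta$, there is thus a time $t_0\in(t_1,T/2)$ with $\|E(t_0)\|_\bV\le\frac12e^{-2c}$. From that time on we use the local control.
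\end{proof}

\section{On the assumptions}\label{s:sat}

\subsection{The target}
If $f=g=0$, the rest state satisfies Assumption~\ref{a:target}. Theorem~\ref{t:main} then gives small-time global null controllability in almost every $\Omega_q$. More generally, every solenoidal tangent field of class $C^{s-2,1/2}$ is a target for the matching forces. No smallness or stability of the target is required.

\subsection{The domain}
Part (ii) of Theorem~\ref{t:main} does not hold for every domain.

\begin{proposition}\label{p:disk}
Let $\Omega$ be the unit disk, $\fD=\alpha\mathbf 1$, and $\omega\subset B(0,\rho)$ with $\rho<1$. If $T<\frac\beta{2\nu}\log\frac1\rho$, then the linearization of \eqref{nse} at rest is not null controllable in time $T$.
\end{proposition}
\begin{proof}
In polar coordinates, let
\[
z=\nabla^\perp\bigl[(J_k(ar)/J_k(a)-r^k)\cos k\vartheta\bigr],
\]
where $J_k$ is the Bessel function. This field is tangent to $\Gamma$, and $\Delta z+a^2z$ is a gradient. On $\Gamma$, its tangential component is $-aJ_{k+1}(a)J_k(a)^{-1}\cos k\vartheta$, and its vorticity is $-a^2\cos k\vartheta$. So $(z,z|_\Gamma)$ is an eigenvector of $A_0$, with eigenvalue $\nu a^2$, if
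\[
\beta a^2=aJ_k(a)/J_{k+1}(a)+\alpha/\nu-c,
\]
where $c\in\{0,1,2\}$ depends on the choice in \eqref{three}.

The power series gives $J_k(x)=\frac{(x/2)^k}{k!}(e^{-x^2/4k}+o(1))$, uniformly for $x^2\le Ck$. In this range, $aJ_k(a)/J_{k+1}(a)=(2+o(1))k$. The equation therefore has a root with $a^2=(2+o(1))k/\beta$. For this root, the amplitude of $z|_\Gamma$ tends to $1/\beta$, while $|z|\le Ck\rho^{k-1}$ on $\omega$. Observability would give $e^{-\nu a^2T}\le Ck\rho^{k-1}$, which is false for large $k$.
\end{proof}

\subsection{Remarks}
Proposition~\ref{p:disk} concerns the linear system. We do not know whether part (i) of Theorem~\ref{t:main} holds in the disk. Our proof uses the finite smoothness of the corrugation and gives no exact controllability result for $C^\infty$ walls. The controls are not restricted to finitely many actuators, and no attempt was made to optimize the exponent in (ii).

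\begin{thebibliography}{99}
\bibitem{ABM} A. Abbatiello, M. Bul\'i\v cek, E. Maringov\'a, On the dynamic slip boundary condition for Navier--Stokes-like problems, arXiv:2009.09057.
\bibitem{AS} A. Agrachev, A. Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, J. Math. Fluid Mech. 7 (2005).
\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, NoDEA 29 (2022).
\bibitem{AR} C. Amrouche, A. Rejaiba, $L^p$-theory for Stokes and Navier--Stokes equations with Navier boundary condition, J. Differential Equations 256 (2014).
\bibitem{BRS} V. Barbu, S. S. Rodrigues, A. Shirikyan, Internal exponential stabilization to a nonstationary solution for 3D Navier--Stokes equations, SIAM J. Control Optim. 49 (2011).
\bibitem{BT} C. Bardos, L. Tartar, Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines, Arch. Rational Mech. Anal. 50 (1973).
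\bibitem{BdV} H. Beir\~ao da Veiga, Regularity for Stokes and generalized Stokes systems under nonhomogeneous slip-type boundary conditions, Adv. Differential Equations 9 (2004).
\bibitem{BG} O. Bruno, J. Galkowski, Domains without dense Steklov nodal sets, arXiv:1908.03307.
\bibitem{CM} S. E. Chorfi, L. Maniar, Controllability and inverse problems for parabolic systems with dynamic boundary conditions, arXiv:2409.10302.
\bibitem{CMS} J.-M. Coron, F. Marbach, F. Sueur, Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions, J. Eur. Math. Soc. 22 (2020).
\bibitem{FKV} E. Fabes, C. Kenig, G. Verchota, The Dirichlet problem for the Stokes system on Lipschitz domains, Duke Math. J. 57 (1988).
\bibitem{FGIP} E. Fern\'andez-Cara, S. Guerrero, O. Imanuvilov, J.-P. Puel, Local exact controllability of the Navier--Stokes system, J. Math. Pures Appl. 83 (2004).
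\bibitem{FI} A. Fursikov, O. Imanuvilov, Controllability of Evolution Equations, Seoul National University, 1996.
\bibitem{GT} J. Galkowski, J. A. Toth, Pointwise bounds for Steklov eigenfunctions, arXiv:1611.05363.
\bibitem{GW} J. Galkowski, R. P. T. Wang, Lower bounds on Steklov eigenfunctions for a class of curvilinear polygons, arXiv:2610.31387.
\bibitem{GHM} N. Glatt-Holtz, D. Herzog, J. Mattingly, Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations, Ann. PDE 4 (2018).
\bibitem{Gu} S. Guerrero, Local exact controllability to the trajectories of the Navier--Stokes system with nonlinear Navier-slip boundary conditions, ESAIM Control Optim. Calc. Var. 12 (2006).
\bibitem{HLZ} F. Huang, Z. Liu, Y. Zhuo, Global controllability of the Navier--Stokes equations with no-slip walls, arXiv:2612.21185.
\bibitem{Ko} A. Koenig, Non-null-controllability of the Grushin operator in 2D, C. R. Math. Acad. Sci. Paris 355 (2017).
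\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995).
\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, P. Zhang, Small time global controllability of Navier--Stokes equations, arXiv:2612.24492.
\bibitem{LZ} J.-L. Lions, E. Zuazua, A generic uniqueness result for the Stokes system and its control theoretical consequences, in Partial Differential Equations and Applications, Dekker, 1996.
\bibitem{Lo} G. G. Lorentz, Bernstein Polynomials, University of Toronto Press, 1953.
\bibitem{MMS} L. Maniar, M. Meyries, R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions of reactive-diffusive type, arXiv:1311.0761.
\bibitem{PR} B. Priyasad, S. S. Rodrigues, Stabilization of nonautonomous Navier--Stokes flows under dynamic slip boundary conditions, arXiv:2602.10678.
\bibitem{Se} J. Serrin, The initial value problem for the Navier--Stokes equations, in Nonlinear Problems, University of Wisconsin Press, 1963.
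\bibitem{Te} R. Temam, Navier--Stokes Equations: Theory and Numerical Analysis, AMS Chelsea, 2001.
\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).
\end{thebibliography}
\end{document}
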